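# A short convergence proof for stability analysis of time-delay systems in the parametric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Turkulov, Rapaić and Malti, according to which an iteration based on Rouché's theorem fills the maximal parametric region in which a time-delay system (TDS) keeps its number of unstable poles. The parametric space is convex, and their two hypotheses are assumed, the one at infinity being read uniformly in the direction. The proof rests on one observation: the step radius is a 1-Lipschitz function of the parameter. Provided that the first step is non-zero, the region is filled if and only if the radius has no zero in it. The original proof takes this positivity for granted, and examples show that it can fail. It holds for every stable starting point of a retarded system with continuously differentiable coefficients and delays. The same observation determines the limit of the iteration along a line.

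## 1. Introduction

Models with delays usually contain parameters that are uncertain or left to the designer. It is therefore useful to know how far these parameters can move before the number of unstable poles changes.

The classical answer is given by $\mathcal D$-partitioning (Neimark, 1949), which cuts the parametric space at the points where a pole lies on the imaginary axis. Such points can be described explicitly for particular classes, for instance for two delays (Gu, Niculescu & Chen, 2005). Invariance of the pole count between the cuts follows from continuity of the roots; a recent version is Theorem 3.2 of Zhou et al. (2024).

The closest work is that of Turkulov, Rapaić & Malti (2021), abbreviated TRM below. They certify a ball around a given point, and then repeatedly add certified balls centred on the boundary of the set obtained so far. Their main theorem (TRM, section 4.2) states that this iteration fills the maximal stability equivalence region. A companion theorem (TRM, section 3.2) treats a line. TRM also point to related methods for fractional and irrational systems (Rapaić & Malti, 2019; Turkulov, Rapaić & Malti, 2023). Those two papers were not consulted, and all comparisons below are with TRM.

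The contribution of the present paper is twofold. Firstly, the proof is simplified. A certified ball also certifies every ball inside it, so the step radius is 1-Lipschitz, and both convergence theorems follow by elementary topology. Secondly, the exact range of validity is found. The statement printed in TRM is false without a positivity condition which its proof uses (Examples 1 and 2). In the setting of section 2, and when the first step is non-zero, this condition is shown to be necessary and sufficient. Hence no valid case of the theorem is lost by imposing it.

The estimate in Theorem 1(a) is due to TRM and is proved again here. The Lipschitz continuity of a largest admissible radius is a familiar device from proofs of the Lebesgue number lemma, and cutting a path into short arcs is standard. What is added is the observation that the implicitly defined radius of TRM has this Lipschitz property.

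**Notations.** The characteristic function is $f(s,\tau)$, where $\tau\in\mathcal T\subset[0,\infty)^n$, and $\nabla f$ is its gradient in $\tau$. Exponents $p,q\in[1,\infty]$ with $1/p+1/q=1$ are fixed, and
$$B(\tau,\rho)=\{\sigma\in\mathcal T:\|\sigma-\tau\|_q\le\rho\}.$$
Interiors and boundaries are relative to $\mathcal T$. The number of zeros of $f(\cdot,\tau)$ in $\operatorname{Re}s\ge0$, with multiplicity, is $NU_f(\tau)$. A point $\tau$ is a *crossing point* if $f(j\omega,\tau)=0$ for some real $\omega$. The *maximal stability equivalence region* $\mathcal M_f(\tau^0)$ consists of the points joined to $\tau^0$ by a path in
$$\operatorname{int}\{\tau\in\mathcal T: NU_f(\tau)=NU_f(\tau^0)\}.$$

**Paper outline.** Section 2 states the hypotheses and the two iterations. Section 3 proves the Lipschitz property. Sections 4 and 5 apply it, independently of each other, to a line and to a region. The complete proof of the main result thus consists of Theorems 1 and 3. Section 6 closes with a comparison of the proofs.

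## 2. Problem definition

Throughout the paper, $\mathcal T$ is convex and the following hypotheses hold.

- **(H1)** For each $\tau$, the function $f(\cdot,\tau)$ is continuous on $\operatorname{Re}s\ge0$ and holomorphic on $\operatorname{Re}s>0$. For each $s$ with $\operatorname{Re}s\ge0$, the function $f(s,\cdot)$ is continuously differentiable.
- **(H2)** For each pair $\tau,\sigma\in\mathcal T$, there is $R>0$ such that
$$|f(s,\sigma)-f(s,\tau)|<|f(s,\tau)|\qquad\text{for }\operatorname{Re}s\ge0,\ |s|\ge R.$$

TRM require the ratio of the right side to the left side in (H2) to tend to infinity. That requirement implies (H2) when the limit is uniform in $\arg s$, which is how their proof uses it. No uniformity in the parameters is assumed. Remarks 2 and 3 discuss convexity and this reading of the limit.

Define
$$G(\omega,\tau,\rho)=\sup_{\sigma\in B(\tau,\rho)}\|\nabla f(j\omega,\sigma)\|_p .$$
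Call $\rho\ge0$ *admissible at* $\tau$ if
$$\rho\,G(\omega,\tau,\rho)<|f(j\omega,\tau)|\qquad\text{for all }\omega\in\mathbb R. \tag{1}$$
The *step radius* $r(\tau)\in[0,\infty]$ is the supremum of the admissible radii. At a crossing point there are none, and $r(\tau)=0$. Since $G$ is non-decreasing in $\rho$, every $\rho\in[0,r(\tau))$ is admissible.

This is the radius used by TRM. At a non-crossing point, they define it by the equation
$$\bar\varepsilon=\Phi(\bar\varepsilon),\qquad \Phi(\rho)=\inf_{\omega}\frac{|f(j\omega,\tau)|}{G(\omega,\tau,\rho)}, \tag{2}$$
writing the infimum and the supremum as a minimum and a maximum, and taking $\omega\ge0$ by the symmetry of real systems. As $\Phi$ is non-increasing, $\rho<\bar\varepsilon$ gives $\rho<\Phi(\rho)$, so (1) holds. Likewise, $\rho>\bar\varepsilon$ gives $\rho>\Phi(\rho)$, so (1) fails. Thus any solution of (2) equals $r(\tau)$.

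Fix $\tau^0\in\mathcal T$ and $\eta\in(0,1)$. Two problems are considered.

**(P1) Limit along a line.** Given a direction $\tau^d\neq0$, put $\tau(\theta)=\tau^0+\theta\tau^d$ and $I=\{\theta\ge0:\tau(\theta)\in\mathcal T\}$. The family $f(s,\tau(\theta))$ satisfies (H1) and (H2) on the interval $I$. Let $\ell(\theta)$ be its step radius. The forward step $\overline\Delta(\theta)$ of TRM is defined in the same way, with $[\theta,\theta+\rho]\cap I$ in place of the ball. Hence $\overline\Delta\ge\ell$, with equality at $0$. Set
$$\theta_0=0,\qquad\theta_{k+1}=\min\{\theta_k+\eta\overline\Delta(\theta_k),\ \sup I\}, \tag{3}$$
the sequence staying at $\sup I$ if it gets there. Decide whether $\theta_k$ tends to
$$\theta_{lim}=\sup\{\theta^*:[0,\theta^*)\subset I\text{ and }NU_f(\tau(\cdot))\text{ is constant on }[0,\theta^*)\}\in[0,\infty].$$

**(P2) Limit within a region.** Set
$$\mathcal S_0=\{\tau^0\},\qquad \mathcal S_{k+1}=\mathcal S_k\cup\bigcup_{\tau\in\partial\mathcal S_k}B\big(\tau,\eta\,r(\tau)\big). \tag{4}$$
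These sets increase, so $\limsup_k\mathcal S_k=\bigcup_k\mathcal S_k$. Decide whether this limit is $\mathcal M_f(\tau^0)$.

## 3. Stability equivalence near a point

### Sufficient condition

Rouché's theorem is used in the following form. If $u$ and $v$ are continuous on a closed half-disc, holomorphic inside it, and satisfy $|v-u|<|u|$ on its boundary, then they have equally many zeros inside, with multiplicity. This is the usual statement (Ahlfors, 1979, chapter 4) applied to a slightly smaller contour, since the strict inequality persists near the boundary.

**Theorem 1.** *Let $\mathcal T$ be convex and let $f$ satisfy (H1) and (H2). Let $\tau,\sigma\in\mathcal T$ and $d=\|\sigma-\tau\|_q$. Then:*

*(a) if $d<r(\tau)$, then $NU_f(\sigma)=NU_f(\tau)$;*

*(b) $r(\sigma)\ge r(\tau)-d$.*

*In particular, $r$ is either identically infinite, or finite and 1-Lipschitz.*

**Proof.** Both claims are trivial unless $d<r(\tau)$. Choose $\rho$ with $d<\rho<r(\tau)$, and write $G=G(\omega,\tau,\rho)$, which is finite by (1). The segment from $\tau$ to $\sigma$ lies in $B(\tau,\rho)$. Integration along it and Hölder's inequality give, for every $\omega$,
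$$|f(j\omega,\sigma)-f(j\omega,\tau)|\le dG<|f(j\omega,\tau)|. \tag{5}$$
By (5) and (H2), the inequality $|f(s,\sigma)-f(s,\tau)|<|f(s,\tau)|$ holds on the imaginary axis and for $\operatorname{Re}s\ge0$, $|s|\ge R$. Neither function can vanish at these points. Rouché's theorem on the half-disc of radius $R$ now gives (a).

Since $B(\sigma,\rho-d)\subset B(\tau,\rho)$, inequalities (1) and (5) yield
$$(\rho-d)\,G(\omega,\sigma,\rho-d)\le\rho G-dG<|f(j\omega,\tau)|-dG\le|f(j\omega,\sigma)|. \tag{6}$$
Thus $\rho-d$ is admissible at $\sigma$. Letting $\rho\uparrow r(\tau)$ gives (b). The last claim follows by exchanging $\tau$ and $\sigma$. ∎

### Application to retarded TDS

The convergence theorems below are expressed through the zeros of the step radius. These zeros are exactly the crossing points under the following hypothesis, which is assumed only where stated.

- **(H3)** $r(\tau)>0$ at every non-crossing point $\tau$.

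This hypothesis is implicit in TRM: if (2) has a solution with the minimum and the maximum attained, that solution is positive.

All three hypotheses hold for
$$f(s,\tau)=s^m+\sum_{i=0}^{m-1}s^i\sum_{k=1}^{n}\alpha_{i,k}(\tau)e^{-s\beta_{i,k}(\tau)}, \tag{7}$$
where $\alpha_{i,k}$ and $\beta_{i,k}\ge0$ are real and continuously differentiable. Indeed, (H1) is clear, and (H2) follows from $f=s^m+O(|s|^{m-1})$ in $\operatorname{Re}s\ge0$. At a non-crossing point $\tau$, there are $a,b,\rho_0>0$ such that, for all $\omega$,
$$|f(j\omega,\tau)|\ge a(1+|\omega|)^m,\qquad G(\omega,\tau,\rho_0)\le b(1+|\omega|)^m .$$
Hence $r(\tau)\ge\min\{\rho_0,a/b\}>0$.

## 4. Stability equivalence along a line

Problem (P1) is settled by the continuity of $\ell$, which is Theorem 1 applied on $I$.

**Theorem 2.** *Let $\mathcal T$ be convex, let $f$ satisfy (H1) and (H2), and let $\overline\Delta(0)>0$. Let $\theta_c$ be the first zero of $\ell$, or $\sup I$ if there is none. Then*
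$$\lim_{k\to\infty}\theta_k=\theta_c\le\theta_{lim}.$$
*Consequently, $\theta_k\to\theta_{lim}$ if and only if $\ell>0$ on $[0,\theta_{lim})$.*

**Proof.** Let $0<d<\rho<\overline\Delta(\theta)$ with $\theta+d\in I$. The interval of radius $\min\{d,\rho-d\}$ around $\theta+d$ lies in $[\theta,\theta+\rho]$. Take for $G$ the supremum of $|\partial f/\partial\theta|$ on $[\theta,\theta+\rho]\cap I$. Then (5) and (6) show that this radius is admissible at $\theta+d$. Thus $\ell$ has no zero in $(\theta,\theta+\overline\Delta(\theta))$. Since $\ell(0)>0$ and $\eta<1$, no step of (3) reaches or passes a zero of $\ell$.

It follows that $\theta_k$ increases to some $\theta_\infty\le\theta_c$. If $\theta_\infty<\theta_c$, then $\eta\ell(\theta_k)\le\theta_{k+1}-\theta_k\to0$. Continuity gives $\ell(\theta_\infty)=0$, which contradicts the definition of $\theta_c$.

Finally, by Theorem 1(a), the pole count is locally constant on $[0,\theta_c)$, and hence constant there. Therefore $\theta_c\le\theta_{lim}$. ∎

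## 5. Stability equivalence within a region

### 5.1 Maximal stability equivalence region

The main result answers problem (P2).

**Theorem 3.** *Let $\mathcal T$ be convex, let $f$ satisfy (H1) and (H2), and let $r(\tau^0)>0$. Let $\Omega$ be the set of points joined to $\tau^0$ by a path on which $r>0$. Then*
$$\limsup_{k\to\infty}\mathcal S_k=\Omega\subset\mathcal M_f(\tau^0).$$
*Moreover,*
$$\limsup_{k\to\infty}\mathcal S_k=\mathcal M_f(\tau^0) \tag{8}$$
*holds if and only if $r>0$ on $\mathcal M_f(\tau^0)$.*

**Proof.** *Every point of $\Omega$ is reached.* Take a path from $\tau^0$ on which $r>0$. By continuity and compactness, $r\ge c$ on the path for some $c>0$. Cut the path into consecutive closed arcs $A_0,\dots,A_{N-1}$ of diameter at most $\eta c$.

Suppose that $A_k$ meets $\mathcal S_k$, as is the case for $k=0$. Being connected, $A_k$ either lies in $\mathcal S_k$ or contains a point $\tau\in\partial\mathcal S_k$. In the second case, $A_k\subset B(\tau,\eta r(\tau))$. In both cases $A_k\subset\mathcal S_{k+1}$, so the next arc meets $\mathcal S_{k+1}$. By induction, the path lies in $\mathcal S_N$.

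*No other point is reached.* By Theorem 1(b), applied along the segment from $\tau$ to $\sigma\in\mathcal T$,
$$\tau\in\Omega,\quad\|\sigma-\tau\|_q<r(\tau)\quad\Longrightarrow\quad\sigma\in\Omega. \tag{9}$$
Put $c_k=(1-\eta)^kr(\tau^0)>0$. Suppose that $\mathcal S_k\subset\Omega$ and $r\ge c_k$ on $\mathcal S_k$, as is the case for $k=0$. A point $\tau\in\partial\mathcal S_k$ is at distance less than $c_k$ from a point of $\mathcal S_k$, so $\tau\in\Omega$ by (9). Also $r(\tau)\ge c_k$, by continuity. By (9) and Theorem 1(b), the ball $B(\tau,\eta r(\tau))$ lies in $\Omega$, and $r\ge(1-\eta)r(\tau)\ge c_{k+1}$ on it. This completes the induction.

*Comparison with $\mathcal M_f(\tau^0)$.* By Theorem 1(a), $NU_f$ is constant near each point where $r>0$. A path from $\tau^0$ on which $r>0$ therefore lies in the interior of $\{NU_f=NU_f(\tau^0)\}$. Hence $\Omega\subset\mathcal M_f(\tau^0)$. The paths defining $\mathcal M_f(\tau^0)$ lie in that set, so equality holds if $r>0$ on it. The converse holds because $r>0$ on $\Omega$. ∎

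**Corollary 4.** *Let $\mathcal T$ be convex and let $f$ satisfy (H1)–(H3), for instance let $f$ be of the form (7). Let $\tau^0$ be a non-crossing point. Then:*

1. *the sets $\mathcal S_k$ fill the path component of $\tau^0$ in the set of non-crossing points, and (8) holds if and only if $\mathcal M_f(\tau^0)$ contains no crossing point;*
2. *$\theta_k$ tends to the first $\theta$ for which $\tau(\theta)$ is a crossing point, or to $\sup I$ if there is none;*
3. *if $NU_f(\tau^0)=0$, then (8) holds and $\theta_k\to\theta_{lim}$.*

**Proof.** By (H3), the zeros of $r$ are the crossing points. The same is true of $\ell$, because Hölder's inequality gives $\ell(\theta)\ge r(\tau(\theta))/\|\tau^d\|_q$. Theorems 3 and 2 give the first two claims. The third follows since a point with $NU_f=0$ is not a crossing point. ∎

**Remark 1.** The proof of Theorem 3 also bounds the number of iterations. A path from $\tau^0$ of length $L$ in the $q$-norm, on which $r\ge c>0$, is covered after at most $\lceil L/(\eta c)\rceil$ steps.

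### 5.2 Necessity of the conditions

TRM state (8) for every non-crossing $\tau^0$ under (H1) and (H2) alone. Their proof asserts that the interior of $\mathcal M_f(\tau^0)$ contains no crossing point, and that the radius is therefore positive there. Each of these two steps can fail, and (8) fails with it.

**Example 1.** Consider
$$f(s,\tau)=s-(\tau-1)^2,\qquad\mathcal T=[0,\infty),\qquad\tau^0=\tfrac12 .$$
This function is of the form (7). Its only zero is non-negative, so $NU_f\equiv1$ and $\mathcal M_f(\tau^0)=\mathcal T$. The zero touches the imaginary axis at $\tau=1$, and Corollary 4 gives $\bigcup_k\mathcal S_k=[0,1)$. Similarly, for $\tau^d=1$ one has $\theta_k\to\frac12$, although $\theta_{lim}=\infty$. ∎

**Example 2.** Consider, with the principal square root,
$$f(s,\tau)=2+\frac{e^{-\tau s}}{\sqrt{s+1}},\qquad\mathcal T=[0,\infty).$$
Hypotheses (H1) and (H2) hold, and $1\le|f|\le3$ in $\operatorname{Re}s\ge0$. Thus $NU_f\equiv0$ and $\mathcal M_f(\tau^0)=\mathcal T$. However, $G=|\omega|(1+\omega^2)^{-1/4}$ is unbounded in $\omega$. Hence $r\equiv0$, and the iteration never leaves $\tau^0$. ∎

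**Remark 2.** In Theorems 1 and 3, convexity serves only to keep the segment from $\tau$ to $\sigma$ in $\mathcal T$ when $\|\sigma-\tau\|_q<r(\tau)$. TRM integrate along the same segments, and both theorems hold for any $\mathcal T$ that contains them. Without some such condition, a ball in (4) could jump over a gap in $\mathcal T$. If $f(j\omega,\cdot)$ is defined beyond $\mathcal T$, the supremum in $G$ may also be taken over the full $q$-ball, with no change in the proofs.

**Remark 3.** The limit at infinity cannot be read separately on each ray. There is a non-zero entire function $h$ that tends to zero along every ray from the origin (see the introduction of Burckel & Saeki, 1984). The even function
$$g(s)=h(s)\,h(-s)\,\overline{h(\bar s)}\,\overline{h(-\bar s)}$$
has the same properties. Then $f=1+\tau g$, with $\tau\ge0$, satisfies (H1) and the ray-wise condition, and has $r(0)>0$ and $NU_f(0)=0$. By Picard's theorem, $g$ omits at most one value. Since $g$ is even, $NU_f(\tau)>0$ for all but at most one $\tau>0$. Under that reading, even the sufficient condition of TRM would be false.

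## 6. Conclusions and discussions

For a convex parametric space, under (H1) and (H2), and with a non-zero first step, the limits of both iterations of TRM have been determined. Each iteration fills the maximal segment or region exactly when the corresponding step radius has no zero there. For stable starting points of the retarded systems (7), this is always the case.

The simplification comes from inequality (6). TRM prove separate sufficient conditions for a line and for a region. They treat the line by a lemma and a theorem that track $\min_\omega|f|$ along the iterates. For the region, they rely on compactness of $\mathcal S_k$ and follow the farthest point reached on a path. That argument shows that the point advances, but not that it arrives, and it does not address the inclusion $\mathcal S_k\subset\mathcal M_f(\tau^0)$. Here, inequality (6) gives the limit along a line and both inclusions for a region. It requires no solution of the implicit equation (2), no minimizing frequency and no compactness of $\mathcal S_k$.

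Neutral systems with varying delays generally violate (H2) and are not covered. The effect of replacing $\partial\mathcal S_k$ by a finite sample, as is done in computations, is not analyzed here.

## References

Ahlfors, L. V. (1979). *Complex Analysis* (3rd ed.). McGraw-Hill.

Burckel, R. B. & Saeki, S. (1984). Entire functions with spiral limits. *Annales Academiae Scientiarum Fennicae, Series A I Mathematica*, 9, 145–151.

Gu, K., Niculescu, S.-I. & Chen, J. (2005). On stability crossing curves for general systems with two delays. *Journal of Mathematical Analysis and Applications*, 311, 231–253.

Neimark, Yu. I. (1949). *Stability of Linearized Systems* (in Russian). Leningrad.

Rapaić, M. R. & Malti, R. (2019). On stability regions of fractional systems in the space of perturbed orders. *IET Control Theory & Applications*, 13.

Turkulov, V., Rapaić, M. R. & Malti, R. (2021). Stability analysis of time-delay systems in the parametric space. arXiv:2103.15629.

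Turkulov, V., Rapaić, M. R. & Malti, R. (2023). A novel approach to stability analysis of a wide class of irrational linear systems. *Fractional Calculus and Applied Analysis*, 26.

Zhou, S., et al. (2024). A geometric approach for stability analysis of delay systems: Applications to network dynamics. arXiv:2404.18704.
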